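# Fully mixed minima in the landscape of independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) learns features by minimizing the mutual information between the outputs of a linear encoder, usually after whitening. The global minima of this loss recover the sources. Bad local minima are known for multimodal sources, and one might hope that log-concavity rules them out. We show that it does not. For i.i.d. exponential sources in every sufficiently large dimension, the exact population loss has strict local minima at which every output is asymptotically uncorrelated with every source. These minima are built by whitening incidence matrices of finite projective planes, and an explicit polynomial in the skewness and kurtosis decides their stability. The same matrices trap nonnegative ICA with only 13 exponential sources or 7 sparse sources. This disproves the global convergence claimed for that method in 2004.

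## 1 Introduction

Many methods for unsupervised feature learning decorrelate their outputs to prevent collapse (Hua et al., 2021). ICA is the classical example. It whitens the data and then looks for a rotation with independent coordinates. For non-Gaussian sources, a global minimum of the mutual information is guaranteed to be correct (Comon, 1994).

The loss is minimized by local search, however, and its local minima are much less understood. The known bad minima arise from multimodal sources, whose modes line up in certain directions (Pham and Vrins, 2005; Vrins et al., 2007). This cannot happen for log-concave sources, since every projection is then unimodal. To our knowledge, it has remained open whether such sources can produce bad minima at all. We prove that they can, and that the loss at these minima can be asymptotically the largest possible.

Our starting point is an idea of Pokle et al. (2022) from self-supervised learning. In their model, every nonnegative matrix with unit columns is a global optimum of the non-contrastive loss, so there are bad optima without collapse. The contrastive loss removes these optima because a nonnegative orthogonal matrix is a permutation. We use the fact that this last step is not robust. Some of their bad optima are almost orthogonal and still far from all permutations. After whitening, such a matrix is no longer globally optimal, but it can be locally optimal.

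## 2 Overview of Results

We study outputs $y=Ws$, where $s$ has $n$ i.i.d. coordinates. All losses are exact population losses, so the failures below are not caused by sampling or density estimation.

### 2.1 Landscape analysis

**Theorem** (informal, non-collapsed bad local minima).

- *For exponential sources and all large $n$, the mutual information has strict local minima on the orthogonal group whose entries all tend to zero.*
- *For gamma sources of shape less than $1/2$, such minima exist in infinitely many dimensions even without the orthogonality constraint.*
- *Nonnegative ICA has bad strict local minima for 13 exponential sources, and for 7 sparse zero-one sources.*

Section 5 gives the formal statements, and Appendix A gives the proofs.

### 2.2 Training dynamics analysis

All these minima have positive definite Hessians. Gradient flow from a random rotation therefore fails with positive probability, for both whitened losses.

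## 3 Related Work

**Landscapes in ICA.** Delfosse and Loubaton (1995) showed that extracting one source at a time by kurtosis has no spurious maxima. The entrywise $\ell_4$ norm on the orthogonal group has none either (Jin, 2026). The closest negative results are those of Pham and Vrins (2005), for mutual information with two bimodal sources, and Vrins et al. (2007), for the entropy of one output with strongly multimodal sources. Wei (2014) found spurious FastICA attractors for bimodal sources. In our mutual information examples, every possible output is unimodal.

**Nonnegativity.** Plumbley (2002) proved that nonnegativity of the whitened outputs identifies nonnegative sources that have mass arbitrarily close to zero. Oja and Plumbley (2004) showed that the resulting loss decreases along its gradient flow, and concluded that the flow finds the sources. Theorem 3 disproves this conclusion. Pokle et al. (2022) use the same interplay of nonnegativity and orthogonality to describe global optima, and do not study ICA.

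**Tools.** Orthogonal matrices with two distinct entries built from projective planes are known. Banica et al. (2012) study such matrices as local maxima of the $\ell_1$ norm. The leading terms of our entropy expansion appear in Comon (1994), and Bobkov et al. (2013) prove such expansions for equally weighted sums. We also need two derivatives with respect to the weights, which Appendix B supplies.

## 4 Problem Setup

**Notation.** We write $W_i$ for row $i$ of $W$, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^\top$. Norms are Euclidean or Frobenius unless marked. Differential entropy is $H$, and $Z$ is a standard Gaussian with density $\phi$. A local minimum is *nondegenerate* if its Riemannian Hessian is positive definite.

**Data generating process.** We observe $x=Ms$, where $M$ is invertible and the sources $s_j$ are i.i.d. with mean $\mu$, variance one and cumulants $\kappa_k$. An encoder $V$ outputs $Ws$, where $W=VM$. The output has identity covariance exactly when $W\in O(n)$.

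**Assumption 1** (unimodal sources). The source law is log-concave, or it is a gamma law.

We use three consequences of this assumption.

1. All moments are finite.
2. The characteristic function decays at least like a negative power. This is explicit for gamma laws, and log-concave densities have bounded variation.
3. Every nonzero linear combination of sources is unimodal. Linear combinations preserve log-concavity. They also preserve self-decomposability, which gamma laws have and which implies unimodality (Yamazato, 1978).

**Loss functions.** The mutual information of the outputs is

$$L_{\rm MI}(W)=\sum_i H(W_i\cdot s)-\log|\det W|-nH(s_1).$$

Nonnegative ICA minimizes

$$L_+(W)=\sum_i\mathbb E\,G(W_i\cdot s),\qquad G(y)=\tfrac12\min(y,0)^2,$$

over $O(n)$. Equivalently, it maximizes $\mathbb E\|\mathrm{ReLU}(Ws)\|^2$.

**The candidate minima.** Let $q$ be a prime power and $n=q^2+q+1$. Let $B$ be the line-point incidence matrix of the projective plane over $\mathbb F_q$. Each row and column has $q+1$ ones, and $BB^\top=B^\top B=qI+J$.

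The matrix $B/\sqrt{q+1}$ is one of the bad optima of Pokle et al., and its distinct columns have inner product only $1/(q+1)$. Whitening it gives

$$U_q=B(B^\top B)^{-1/2}=\varepsilon(B-cJ),\qquad \varepsilon=q^{-1/2},\quad c=\frac1{q+\sqrt q+1}.$$

Using $cn=q+1-\sqrt q$, one checks that $U_q$ is orthogonal and that $U_q\mathbf 1=U_q^\top\mathbf 1=\mathbf 1$.

## 5 Results

**Evaluation metric.** When $W$ has unit rows, $W_{ij}$ is the correlation between output $i$ and source $j$. Following Pokle et al., we measure recovery by the *max-cosine* $\max_{i,j}|W_{ij}|$. A small value means that no source is recovered, even approximately. The max-cosine of $U_q$ is less than $q^{-1/2}\sim n^{-1/4}$.

### 5.1 Landscape analysis

Define

$$\Delta=3\kappa_3^2\kappa_4-\kappa_4^2-6\kappa_3^2 .$$

Implicit constants and the meaning of "large" depend only on the source law.

**Theorem 1** (mutual information after whitening). *Suppose Assumption 1 holds.*

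*(a) For all large $q$, the matrix $U_q$ is a nondegenerate local minimum of $L_{\rm MI}$ on $O(n)$ if $\Delta>0$. It is not a local minimum if $\Delta<0$.*

*(b) If $\Delta>0$ and $q$ is large, then*

$$L_{\rm MI}(U_q)\ge\big(1-O(n^{-1/2})\big)\sup_{O(n)}L_{\rm MI}.$$

*Local minima with this value outnumber the global minima by a factor of at least $n!/n^5$.*

*(c) If $\Delta>0$, then in every sufficiently large dimension $n$ there is a nondegenerate local minimum with max-cosine $O(n^{-1/8})$.*

A gamma law of shape $k$ has $\kappa_3^2=4/k$ and $\kappa_4=6/k$, so $\Delta=12(3-2k)/k^2$. The exponential law is log-concave and has $\Delta=12$. Adding a little Gaussian noise preserves both log-concavity and $\Delta>0$, so the source density can also be smooth and everywhere positive.

The main idea of the proof is geometric. To leading order, the entropy rewards skewness and acts like a positive multiple of $-\sum W_{ij}^3$. This function has curvature about $-6\varepsilon$ on the support of $B$ and about zero elsewhere. The orthogonality constraint adds $3\varepsilon$ in every direction. Because two lines meet only once, a rotation can place at most about half of its energy on the support of $B$. The leading terms thus cancel in the worst direction, and $\Delta$ is what remains.

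The next result shows that dropping the constraint need not remove the bad minima. Since $L_{\rm MI}$ is unchanged by rescaling rows, we normalize them.

**Theorem 2** (mutual information without whitening). *Suppose Assumption 1 holds and $\Delta>\frac32\kappa_3^4$. For all large $q$, $L_{\rm MI}$ has a nondegenerate local minimum $W$ among invertible matrices with unit rows. Its max-cosine and $\|WW^\top-I\|_{\rm op}$ are both $O(n^{-1/4})$.*

For gamma laws the condition is $k<1/2$. These laws are unimodal but not log-concave.

**Theorem 3** (nonnegative ICA). *The matrix $U_q$ is a nondegenerate local minimum of $L_+$ on $O(n)$ in each of the following cases.*

*(a) The sources are standard exponential and $q\ge3$.*

*(b) The sources are Bernoulli$(\rho)$ rescaled to unit variance, $\rho>0$ is small enough, and $q=2$.*

*(c) The sources are nonnegative and satisfy Assumption 1, $\kappa_3,\kappa_4>0$, and $q$ is large.*

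Case (a) starts at $n=13$, where the max-cosine is below $0.48$. Case (b) is a noiseless sparse coding model with $n=7$, and the minimum comes from the Fano plane.

### 5.2 Training dynamics analysis

**Corollary 1.** *In the settings of Theorem 1(c) and Theorem 3, Riemannian gradient flow from a Haar-random orthogonal matrix converges to a non-separating matrix with positive probability.*

Indeed, the losses are $C^2$ near these minima, and a nondegenerate minimum attracts an open neighborhood. Swapping two rows, if necessary, gives the same conclusion on $SO(n)$.

**Remark.** We do not show that this probability is large. We also do not compute how large $q$ must be in Theorems 1, 2 and 3(c).

## 6 Conclusion

Log-concave sources, exact entropies and perfectly white outputs do not make the landscape of ICA benign. A nonnegative matrix that is nearly orthogonal can survive whitening as a local minimum that recovers no source. The criterion $\Delta>0$ is sharp for projective planes, apart from the boundary $\Delta=0$, but it does not exclude other bad minima when $\Delta<0$. In particular, our results leave symmetric log-concave sources undecided.

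---

# Supplementary Material

## A LANDSCAPE ANALYSIS

### A.1 The Hessian at a projective plane

Write $U=U_q$ and $\theta=(1+\varepsilon^2)/2=(q+1)/(2q)$. Let $P$ be the orthogonal projection onto the matrices that are supported on $B$ and have zero row sums.

**Lemma 1** (energy on the lines). *Every skew-symmetric $A$ satisfies $\|P(AU)\|^2\le\theta\|A\|^2$. Equality holds for some $A\neq0$ with $A\mathbf 1=0$.*

*Proof.* Let $Y$ be in the range of $P$, and put $N=YU^\top=\varepsilon YB^\top$. Then $N_{ii}=0$. For $i\ne k$ we have $N_{ik}=\varepsilon Y_{ij}$, where $j$ is the common point of lines $i$ and $k$. Hence

$$\operatorname{tr}N^2=\varepsilon^2\sum_j\sum_{i\neq k}Y_{ij}Y_{kj}=\varepsilon^2\big(\|Y^\top\mathbf 1\|^2-\|Y\|^2\big).$$

The skew part $N_-=(N-N^\top)/2$ therefore satisfies

$$\|N_-\|^2=\tfrac12\big(\|Y\|^2-\operatorname{tr}N^2\big)=\theta\|Y\|^2-\tfrac12\varepsilon^2\|Y^\top\mathbf 1\|^2 .$$

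Taking $Y=P(AU)$ gives $\|Y\|^2=\langle N_-,A\rangle\le\sqrt\theta\,\|Y\|\|A\|$, which is the inequality.

For equality, take three non-concurrent lines and their three intersection points. Put alternating signs on the resulting cycle of six incidences. This gives a matrix $Y$ with zero row and column sums. Then $A=N_-$ satisfies $A\mathbf 1=0$ and $\langle Y,AU\rangle=\|A\|^2=\theta\|Y\|^2$. Thus $\|P(AU)\|\ge\sqrt\theta\|A\|$. ∎

For Theorem 2 we need a deformation of $U$. For $\omega\in[1,2]$, put

$$\Pi=J/n,\qquad \sigma=\sqrt{\frac{n-\omega^2}{n-1}},\qquad W_\omega=U\big(\sigma(I-\Pi)+\omega\Pi\big).$$

Then $W_1=U$. Each row $u$ of $W_\omega$ is a unit vector with sum $\omega$. It takes one value $a$ on a line and another value $b$ off that line, where

$$a-b=\sigma\varepsilon,\qquad \sigma=1+O(\varepsilon^4),\qquad b=-\varepsilon^3+O(\varepsilon^4).\tag{1}$$

Let $f$ be invariant under coordinate permutations and $C^2$ near $u$. By symmetry, there are scalars $\lambda,\tau$ with

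$$\nabla f(u)=\lambda u+\tau\mathbf 1 .$$

Also by symmetry, $\nabla^2f(u)$ acts as a scalar $h_1$ on zero-sum vectors supported on the line. It acts as a scalar $h_0$ on zero-sum vectors supported off the line. The remaining direction in $u^\perp$ is

$$v=\frac{\mathbf 1-\omega u}{\sqrt{n-\omega^2}},$$

and we set $h_*=\nabla^2f(u)[v,v]$. These five numbers are the same for every row.

If each row of $X$ is orthogonal to the corresponding row of $W=W_\omega$, then

$$\sum_i\nabla^2f(W_i)[X_i,X_i]=h_0\|X\|^2+(h_1-h_0)\|PX\|^2+(h_*-h_0)\frac{\|X\mathbf 1\|^2}{n-\omega^2}.\tag{2}$$

Define

$$\alpha_0=h_0-\lambda,\qquad \alpha_1=\theta h_1+(1-\theta)h_0-\lambda,\qquad \alpha_*=h_*-h_0-(n-1)\tau .$$

**Lemma 2** (stability criterion). *Let $\omega=1$ and $F(W)=\sum_if(W_i)$. Then $U$ is a critical point of $F$ on $O(n)$. It is a nondegenerate local minimum if $\alpha_0,\alpha_1>0$ and $\alpha_*\ge0$. It is not a local minimum if $\alpha_1<0$.*

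*Proof.* The matrix $\nabla F(U)U^\top=\lambda I+\tau J$ is symmetric, so $U$ is critical. For skew $A$, the second derivative of $F(e^{tA}U)$ at zero is (2) with $X=AU$, plus

$$\langle\lambda I+\tau J,A^2\rangle=-\lambda\|A\|^2-\tau\|A\mathbf 1\|^2.$$

The total is

$$\alpha_0\|A\|^2+(h_1-h_0)\|P(AU)\|^2+\alpha_*\frac{\|A\mathbf 1\|^2}{n-1}.$$

By Lemma 1, the sum of the first two terms lies between $\alpha_0\|A\|^2$ and $\alpha_1\|A\|^2$. In the equality case of that lemma, the total equals $\alpha_1\|A\|^2$. ∎

### A.2 Losses that depend on power sums

Let $m_k(w)=\sum_jw_j^k$, and let $\gamma_k=\kappa_km_k$ for $k\ge3$. We give $\gamma_k$ the *weight* $k-2$, and add weights in a monomial. By (1), at the row $u$ we have

$$m_k=(q+1)a^k+q^2b^k=\varepsilon^{k-2}\big(1+O(\varepsilon^2)\big),\qquad k\ge3.\tag{3}$$

Lemma 4 in Appendix B shows that, on the unit sphere, both of our row losses have the form $\Phi(m_1,m_3,m_4,\dots)+R$. Here $\Phi$ is a fixed smooth function of finitely many variables. The remainder $R$ and its first two spherical derivatives are $O(\varepsilon^5)$ at $u$.

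Since all our matrices have unit rows, we may replace the row loss by

$$f(w)=\Phi(m(w))+R(w/\|w\|).\tag{4}$$

The second summand contributes $O(\varepsilon^5)$ to $h_0,h_1,h_*$. Its gradient is $O(\varepsilon^5)$ times $v$, so it contributes $O(\varepsilon^7)$ to $\lambda$ and $\tau$.

For the first summand, write $\Phi_k,\Phi_{kl}$ for the partial derivatives with respect to the power sums, evaluated at $u$. Put $\psi(x)=\sum_k\Phi_kx^k$. Every $m_k$ has zero derivative along the two zero-sum subspaces, so

$$h_1=\psi''(a),\quad h_0=\psi''(b),\quad \lambda=\frac{\psi'(a)-\psi'(b)}{a-b},\quad \tau=\psi'(b)-\lambda b .$$

These quantities and $\alpha_1$ are linear in the $\Phi_k$, with the following coefficients.

| $k$ | $h_1,\ h_0,\ \lambda$ | $\alpha_1$ | $\tau$ |
|---|---|---|---|
| $1$ | $0$ | $0$ | $1$ |
| $3$ | $6a,\ 6b,\ 3(a+b)$ | $3\varepsilon^2(a-b)$ | $-3ab$ |
| $4$ | $O(\varepsilon^2)$ | $2(a-b)^2+6\varepsilon^2(a^2-b^2)$ | $O(\varepsilon^5)$ |
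| $\ge5$ | $O(\varepsilon^{k-2})$ | $O(\varepsilon^{k-2})$ | $O(\varepsilon^{k+1})$ |

The contribution to the last number is

$$h_*=\sum_j\psi''(u_j)v_j^2+\sum_{k,l}\Phi_{kl}\,\partial_vm_k\,\partial_vm_l.\tag{5}$$

Here $\partial_vm_1=\sqrt{n-\omega^2}$. For $k\ge3$ we have $\partial_vm_k=O(\varepsilon^2)$, because $\|v\|_\infty=O(\varepsilon^2)$.

### A.3 Proof for Theorem 1

For the entropy, Lemma 4 gives

$$\Phi=H(Z)-\frac{\gamma_3^2}{12}-\frac{\gamma_4^2}{48}+\frac{\gamma_3^2\gamma_4}{8}-\frac{7\gamma_3^4}{48}+(\text{monomials of weight}\ge5).\tag{6}$$

By (3),

$$\Phi_3=-\frac{\kappa_3^2\varepsilon}{6}+O(\varepsilon^3),\qquad \Phi_4=\frac{(3\kappa_3^2\kappa_4-\kappa_4^2)\varepsilon^2}{24}+O(\varepsilon^3),$$

and $\Phi_k\varepsilon^{k-2}=O(\varepsilon^5)$ for $k\ge5$. The table and (5) now give, uniformly in $\omega$,

$$\begin{gathered}
h_1=-\kappa_3^2\varepsilon^2+O(\varepsilon^4),\qquad h_0=O(\varepsilon^4),\qquad h_*=O(\varepsilon^2),\\
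\lambda=-\tfrac12\kappa_3^2\varepsilon^2+O(\varepsilon^4),\qquad n\tau=-\tfrac12\kappa_3^2\varepsilon+O(\varepsilon^2),\\
\alpha_1=3\varepsilon^3\Phi_3+2\varepsilon^2\Phi_4+O(\varepsilon^5)=\tfrac1{12}\Delta\varepsilon^4+O(\varepsilon^5).
\end{gathered}\tag{7}$$

**Part (a).** If $\Delta<0$, then $\alpha_1<0$ for large $q$. If $\Delta>0$, then $\kappa_3\ne0$, and $\alpha_0,\alpha_1,\alpha_*$ are all positive for large $q$. Lemma 2 gives both claims.

**Part (b).** Let $D=H(Z)-H(s_1)>0$. The Gaussian maximizes entropy at a given variance, so $L_{\rm MI}\le nD$ on $O(n)$. By (3) and (6), $L_{\rm MI}(U)=n(D-O(\varepsilon^2))$.

The loss is invariant under column permutations and signed row permutations. Modulo the latter, there is one global minimum (Comon, 1994). Column permutations of $U$ give one class for each labelled copy of the plane. There are $n!/|\mathrm{P\Gamma L}_3(q)|$ such copies, and $|\mathrm{P\Gamma L}_3(q)|\le q^9\le n^5$.

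**Part (c).** We first show that a block-diagonal matrix $W$, whose blocks are matrices $U_q$ with large $q$, is a nondegenerate local minimum. Lemma 4 also applies to rows padded with zeros.

Since $\partial_jf$ vanishes identically where $w_j=0$, each coordinate $j$ outside a row's block has zero gradient and zero mixed derivatives. Its second derivative is $\psi''(0)+O(\varepsilon^5)=O(\varepsilon^5)$. It follows that $\nabla F(W)W^\top$ is block diagonal with blocks $\lambda I+\tau J$, so $W$ is critical.

The second derivative along $e^{tA}W$ splits over the blocks of $A$. A diagonal block contributes the positive definite form from part (a). An off-diagonal block $A'$ contributes

$$\big(O(\varepsilon^5)-\lambda\big)\|A'\|^2-\tau\|A'^\top\mathbf 1\|^2,$$

with $\varepsilon,\lambda,\tau$ taken from its block row. By (7), this is positive when $A'\ne0$.

It remains to fill a given dimension $n$. Write $n_q=q^2+q+1$, and let $q$ be the largest power of $8$ with $n_qn_{2q}\le n$. Then $q=\Theta(n^{1/4})$. A common divisor of $n_q$ and $n_{2q}$ divides $q^3-1$ and $8q^3-1$, hence divides $7$. But $n_q\equiv3\pmod7$, so the two numbers are coprime. Therefore $n$ is a nonnegative integer combination of them. The corresponding block-diagonal matrix has max-cosine at most $q^{-1/2}=O(n^{-1/8})$. ∎

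### A.4 Proof for Theorem 2

Add a multiple of $\|w\|^2$ to (4) so that $\lambda=\sigma^{-2}$. On matrices with unit rows, this changes the loss by a constant. It shifts $h_0,h_1,h_*,\lambda$ equally, and leaves $\tau$ and $\alpha_1$ unchanged.

**A critical point.** The Euclidean gradient of $\sum_if(W_i)-\log|\det W|$ at $W_\omega$ is

$$\lambda W_\omega+\tau J-W_\omega^{-\top}=\Big(\frac{\omega}{\sigma^2}-\frac1\omega+n\tau\Big)\Pi .$$

The coefficient is continuous in $\omega$. By (7), it is negative at $\omega=1$ and positive at $\omega=2$. Fix a root. It satisfies $\omega-1/\omega=\frac12\kappa_3^2\varepsilon+O(\varepsilon^2)$, so

$$\zeta:=1-\sigma/\omega=\tfrac14\kappa_3^2\varepsilon+O(\varepsilon^2)>0 .$$

Together with (1), this gives the stated bounds on the max-cosine and covariance of $W=W_\omega$.

**The Hessian.** Since the Euclidean gradient vanishes, the Hessian in a tangent direction $X$ is (2) plus $\operatorname{tr}((XW^{-1})^2)$.

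Write $XU^\top=A+S$, with $A$ skew and $S$ symmetric, and let $e=\mathbf 1/\sqrt n$. Then $XW^{-1}=\sigma^{-1}(A+S)(I-\zeta\Pi)$. Dropping the nonnegative term of order $\zeta^2$ gives

$$\operatorname{tr}\big((XW^{-1})^2\big)\ge\lambda\big(\|S\|^2-\|A\|^2+2\zeta\|Ae\|^2-2\zeta\|Se\|^2\big).$$

The last term of (2) is at least $-O(\varepsilon^2)(\|Ae\|^2+\|Se\|^2)$. Its first part is absorbed by $2\lambda\zeta\|Ae\|^2$.

Next, $AU\perp SU$, and $P-\frac12\mathrm{Id}$ has operator norm $\frac12$. Hence $2\langle P(AU),SU\rangle\le\|A\|\|S\|$. With Lemma 1, this gives

$$\|PX\|^2\le\theta\|A\|^2+\|A\|\|S\|+\|S\|^2 .$$

Since $h_1-h_0<0$, the Hessian is at least

$$\alpha_1\|A\|^2-\big(\kappa_3^2\varepsilon^2+O(\varepsilon^4)\big)\|A\|\|S\|+\big(2-O(\varepsilon)\big)\|S\|^2 .$$

By (7), this form is positive definite for large $q$ when $8\Delta/12>\kappa_3^4$. ∎

### A.5 Proof for Theorem 3

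In each case we check the conditions of Lemma 2. Now $a=(1-c)\varepsilon$ and $b=-c\varepsilon$. In parts (a) and (b) we use $f(w)=\mathbb E\,G(w\cdot s)$ itself.

**Part (a).** The output $y=u\cdot s$ has a density, so $f$ is $C^2$ near $u$, with Hessian $\mathbb E[1_{y<0}ss^\top]$. In law, $y=a\Gamma_{q+1}+b\Gamma'_{q^2}$, with independent gamma variables of the indicated shapes.

Weighting by $s_j^r$ multiplies an expectation by $r!$ and raises the shape of $s_j$ by $r$. For distinct $i,j$ on the line, we get

$$h_1=\mathbb E\big[1_{y<0}(s_i^2-s_is_j)\big]=\Pr(a\Gamma_{q+3}+b\Gamma'_{q^2}<0).$$

Likewise, $h_0=\Pr(a\Gamma_{q+1}+b\Gamma'_{q^2+2}<0)$.

Let $E,E'$ be fresh standard exponentials. For Lipschitz $g$, integration by parts gives $\mathbb Eg(x+tE)-g(x)=t\,\mathbb Eg'(x+tE)$. Applying this once to $E$ and once to $E'$, and subtracting, yields

$$\lambda=\frac{\mathbb EG'(y+aE)-\mathbb EG'(y+bE')}{a-b}=\Pr(y+aE+bE'<0).$$

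The beta-binomial identity says that $\Pr(a\Gamma_k+b\Gamma'_l<0)=\Pr(\mathrm{Bin}(k+l-1,c)\ge k)$. With $N\sim\mathrm{Bin}(n+1,c)$, we therefore have

$$h_0=\Pr(N\ge q+1),\quad\lambda=\Pr(N\ge q+2),\quad h_1=\Pr(N\ge q+3).$$

Put $\pi_j=\Pr(N=j)$. Then $\alpha_0=\pi_{q+1}>0$, and

$$\alpha_1=(1-\theta)\pi_{q+1}-\theta\pi_{q+2},\qquad \frac{\pi_{q+2}}{\pi_{q+1}}=\frac{q^2+1}{(q+2)(q+\sqrt q)}.$$

Thus $\alpha_1>0$ exactly when $\sqrt q\,(q^2+q-2)>3q+1$, which holds for $q\ge3$.

For $q\ge3$ the displayed ratio is at least $1/3$, so $h_0\le4\lambda$. Since $G'\le0$ and $s\ge0$, we have $\lambda a+\tau\le0$. Finally, $h_*\ge0$ and $(n-1)a=\sqrt q(q+1)(1-c)>4$. Hence $\alpha_*\ge((n-1)a-4)\lambda>0$.

**Part (b).** Summing over the support $T$ of $s$ gives

$$(1-\rho)f(w)=\sum_{T\ne\emptyset}\rho^{|T|-1}(1-\rho)^{7-|T|}\,G\Big(\sum_{j\in T}w_j\Big).$$

Since $c=1/(3+\sqrt2)$ is irrational, no nonempty subset sum of $u$ vanishes. As $\rho\to0$, the right side therefore converges in $C^2$ near $u$ to $\sum_jG(w_j)$.

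For this limit, $h_1=0$, $h_0=1$, $\lambda=c$, $\tau=-ca$ and $h_*=\frac23(1-b)^2$. Consequently

$$\alpha_0=1-c>0,\qquad\alpha_1=\tfrac14-c>0,\qquad\alpha_*\ge-\tfrac13+6ca>0 .$$

These strict inequalities persist for small $\rho$.

**Part (c).** Let $g(t)=\mathbb EG(t+Z)$. Lemma 4 gives

$$\Phi=g+\frac{\gamma_3}{6}g'''+\frac{\gamma_4}{24}g^{(4)}+\frac{\gamma_3^2}{72}g^{(6)}+\cdots,\tag{8}$$

with $g$ and its derivatives evaluated at $\mu m_1$. The finitely many omitted terms are monomials of weight at least $3$ times such derivatives. At $\mu>0$ we have

$$g'<0,\qquad g''>0,\qquad g'''=-\phi(\mu),\qquad g^{(4)}=\mu\phi(\mu).$$

The table and (5) give

$$\alpha_0=\tfrac12\kappa_3\phi(\mu)\varepsilon+O(\varepsilon^2),\qquad \alpha_1=\tfrac1{12}\kappa_4\mu\phi(\mu)\varepsilon^2+O(\varepsilon^3),$$

$$\alpha_*=(n-1)\big(\mu^2g''(\mu)-\mu g'(\mu)+O(\varepsilon)\big).$$

All three are positive for large $q$. ∎

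## B TECHNICAL LEMMAS

Throughout this appendix, Assumption 1 holds and constants do not depend on the dimension. Put $\xi=s-\mu\mathbf 1$, and let $p_w$ be the density of $w\cdot\xi$.

**Lemma 3** (uniform smoothness). *Fix integers $k,l,K\ge0$. There is $\delta_0>0$ such that the following hold whenever $\frac12<\|w\|<2$, $\|w\|_\infty<\delta_0$ and $\|d\|=1$.*

*(a) The signed measure $\mathbb E[(d\cdot\xi)^k;\,w\cdot\xi\in dx]$ has a $C^l$ density $r_k$, whose derivatives up to order $l$ are $O((1+|x|)^{-K})$.*

*(b) The function $w\mapsto H(w\cdot s)$ is $C^3$, and its derivatives of orders one to three along $d$ are $O(1)$. Its $j$-th partial derivative vanishes where $w_j=0$.*

*Proof.* (a) Let $\chi$ be the characteristic function of $\xi_1$. It satisfies $|\chi(t)|^2=1-t^2+o(t^2)$ near zero, has modulus less than one elsewhere, and decays like a power. Hence $|\chi(t)|\le(1+t^2)^{-\eta}$ for some $\eta>0$. By concavity of the logarithm, every index set $T$ satisfies

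$$\prod_{j\in T}|\chi(w_jt)|\le(1+\delta_0^2t^2)^{-\eta\sum_{j\in T}w_j^2/\delta_0^2}.\tag{9}$$

Let $N=k+K+1$. For small $\delta_0$, we can greedily split the indices into $N$ groups, each with $\sum w_j^2\ge1/(8N)$. For $m\le K$, expand

$$\mathbb E\big[(d\cdot\xi)^k(w\cdot\xi)^me^{itw\cdot\xi}\big]$$

by writing each linear form as a sum over groups.

In every term, some group appears only in the exponential, and it contributes the factor (9). The remaining factor is $O(1)$ by the Hölder and Rosenthal inequalities. For small $\delta_0$, the Fourier transform of $x^mr_k$ thus decays faster than any prescribed power. Fourier inversion and the Leibniz rule give (a), along with joint continuity in $(w,x)$.

(b) Write $p=p_w$. Comparing Fourier transforms shows that $\partial_d^kp=(-1)^kr_k^{(k)}$. For $k\le3$, the conditional Hölder inequality and (a) give

$$|r_k|\le p^{19/20}r_{20k}^{1/20}\le Cp^{19/20}.$$

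By unimodality, $p\le p(x)$ on one of the two half-lines starting at $x$. On that half-line, apply the Landau–Kolmogorov inequality

$$\|r^{(k)}\|_\infty\le C\|r\|_\infty^{1-k/60}\|r^{(60)}\|_\infty^{k/60}.$$

Since $p$ and $r_k^{(60)}$ are bounded, this yields $|\partial_d^kp(x)|\le Cp(x)^{9/10}$ for $k\le3$.

The first three derivatives of $p\log p$ along $d$ are therefore $O(p^{7/10})$, the worst term being $(\partial_dp)^3/p^2$. They tend to zero with $p$, so $p\log p$ is $C^3$ across the zeros of $p$. By (a), $p^{7/10}\le C(1+|x|)^{-2}$, so we may differentiate under the integral.

Finally, if $w_j=0$ and $d$ is the $j$-th basis vector, then $r_1=p\,\mathbb E\xi_j=0$. ∎

**Lemma 4** (expansion with two derivatives). *Let $u$ be a row of $W_\omega$, with $q$ large. On the unit sphere near $u$, both $H(w\cdot s)$ and $\mathbb EG(w\cdot s)$ have the form $\Phi(m(w))+R(w)$, with $\Phi$ as in (6) and (8) respectively. In each case $\Phi$ depends only on the source law. At $u$, the remainder $R$ and its first two derivatives along unit-speed great circles are $O(\varepsilon^5)$. For the entropy, $u$ may be padded with any number of zeros.*

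*Proof.* We first expand the values to high order, and then recover the derivatives by interpolation. Let $\|w\|=1$ and $\|w\|_\infty\le\delta$, with $\delta$ small. Then $\gamma_k=O(\delta^{k-2})$. Fix $K=27$ and $N=3K+1$.

*Step 1: the density.* For $|t|\le\delta^{-1/6}$,

$$\log\mathbb Ee^{itw\cdot\xi}=-\frac{t^2}2+\sum_{k=3}^{N+1}\frac{\gamma_k(it)^k}{k!}+O(\delta^N|t|^{N+2}).$$

Exponentiate and discard monomials of weight at least $N$. The error is $O(\delta^N(1+|t|)^Ce^{-t^2/2})$. On $|t|>\delta^{-1/6}$, the approximation has $L^1$ norm $O(\delta^N)$. So does the characteristic function, by (9) with a sufficiently small fixed $\delta_0$.

Fourier inversion gives the classical Edgeworth expansion

$$p_w=\phi\,(1+z)+O(\delta^N),\qquad z=z_1+\dots+z_{N-1},$$

uniformly in $x$. Here $z_j$ has weight $j$ and is a combination of Hermite polynomials of degree at least $j+2$. In particular,

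$$z_1=\frac{\gamma_3}{6}\mathrm{He}_3,\qquad z_2=\frac{\gamma_4}{24}\mathrm{He}_4+\frac{\gamma_3^2}{72}\mathrm{He}_6 .$$

*Step 2: the values.* Choose $T>0$ with $e^{-T^2/2}=\delta^{2K+1}$. On $[-T,T]$ we have $p_w/\phi=1+z+O(\delta^K)$ and $z=o(1)$. Since $\int\phi(1+z)=1$, the mass of $p_w$ outside this interval is $O(\delta^{2K})$.

We have $H(Z)-H(w\cdot s)=\int p_w\log(p_w/\phi)$. The integrand is at most $C(p_w^{3/4}+(1+x^2)p_w)$ in absolute value. By Cauchy–Schwarz and Lemma 3(a), the region $|x|>T$ contributes $O(\delta^K)$.

On $[-T,T]$, expand

$$(1+z)\log(1+z)=z+\frac{z^2}2-\frac{z^3}6+\frac{z^4}{12}-\cdots$$

with remainder $O(|z|^K)$, and extend the resulting Gaussian integrals to $\mathbb R$. Each of these operations costs $O(\delta^K)$. We obtain a fixed polynomial in the $\gamma_k$.

By orthogonality and parity, the part of this polynomial of weight at most $4$ is

$$\int\phi\Big(\frac{z_1^2}2+\frac{z_2^2}2-\frac{z_1^2z_2}2+\frac{z_1^4}{12}\Big).$$

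Using $\mathrm{He}_3^2=\mathrm{He}_6+9\mathrm{He}_4+18\mathrm{He}_2+6$, this equals

$$\frac{\gamma_3^2}{12}+\Big(\frac{\gamma_4^2}{48}+\frac{5\gamma_3^4}{72}\Big)-\Big(\frac{\gamma_3^2\gamma_4}{8}+\frac{5\gamma_3^4}{36}\Big)+\frac{31\gamma_3^4}{144}.$$

This proves (6) with $R=O(\delta^K)$.

For bounded $m_1$, the same truncation applies to $\int G(x+\mu m_1)p_w(x)\,dx$. The identity $\int G(x+t)\mathrm{He}_k(x)\phi(x)\,dx=g^{(k)}(t)$ then gives (8), again with $R=O(\delta^K)$.

*Step 3: the derivatives.* Let $w(t)$ be a unit-speed great circle with $w(0)=u$, and take $|t|\le\varepsilon^{11}$. Then $\|w(t)\|_\infty\le2\varepsilon$, and without padding $m_1$ stays bounded. By Step 2, $R(w(t))=O(\varepsilon^{27})$.

The third derivative of $R(w(t))$ is $O(\varepsilon^{-6})$. For the entropy it is $O(1)$, by Lemma 3(b) and because each $m_k$ with $k\ge3$ has bounded derivatives. For the other loss, differentiate $\int G(x)p_w(x-\mu m_1)\,dx$ using Lemma 3(a), and differentiate (8) directly. Each of the at most three derivatives of $m_1$ costs a factor $O(\sqrt n)=O(\varepsilon^{-2})$.

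Taylor's formula at $t=\pm\varepsilon^{11}$ now bounds the second derivative at zero by

$$O(\varepsilon^{27-22})+O(\varepsilon^{11-6})=O(\varepsilon^5),$$

and the first derivative by $O(\varepsilon^{16})$. ∎
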